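# Longer Lists Can Slow Exploration in Kernel Top-N Recommender Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much the length of a recommendation list can change the rate at which it is learned from clicks. We use the CGPRank model with a single context: a fixed countable catalogue, a known kernel, a relevance function of bounded norm, known positive position effects, independent clicks, and lists of $b$ distinct items. Let $\rho_b\ge 1/2$ be the exponent of the horizon $T$ in the minimax regret, for fixed $b$. We prove that, for every kernel, $\rho_b$ does not depend on the position effects and

$$\rho_1\le\rho_2\le\rho_3\le\dots\le\rho_1+1-\tfrac{2\sqrt2}{3}.$$

We construct an infinite catalogue on which $\rho_2$ already attains the last bound. For $3/5\le\rho_1\le7/10$, the largest possible value of $\rho_b$, $b\ge2$, is exactly $(14\rho_1-5)/(12\rho_1-2)$. For a linear kernel on an exponentially large finite catalogue, a second slot can raise the regret from $O(\sqrt{dT})$ to $\Omega(d\sqrt T)$ when $T\ge d^4$.

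**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Information filtering; I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Ranking; Kernel bandits; Minimax regret; Lower bounds

## 1. INTRODUCTION

A recommender that shows several items at once collects several observations per visit. Vanchinathan, Nikolic, De Bona and Krause [15] exploit this in their CGPRank algorithm, which shares feedback across positions and, through a kernel, across items. Under suitable conditions, their bound on the average regret per slot decreases with the list length. They conclude that longer lists can converge faster.

How far can this be taken? Comparing upper bounds does not answer the question, because a longer list changes the problem in three ways: (1) it yields more feedback; (2) it must contain distinct items, so the runners-up have to be found as well; (3) the items that are cheap to explore when looking for the winner may be expensive when looking for the runner-up.

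In this work, we compare the minimax regrets of different list lengths on the same catalogue. We assume one context, a known kernel, bounded norm, known position effects and independent clicks. For fixed length $b$, let $\rho_b$ be the exponent of $T$ in the minimax regret. Theorem 1 shows that $\rho_b$ is nondecreasing in $b$ and at most $F(\rho_1)$, where

$$F(\rho)=\max\left\{\frac{14\rho-5}{12\rho-2},\ \frac{4\rho-1}{2\rho+1}\right\},\qquad \tfrac12\le\rho\le1. \tag{1}$$

The first expression is the larger one for $\rho\le7/10$.

We then construct catalogues on which longer lists are slower. Theorem 2 gives a finite example with a linear kernel. Theorem 3 gives infinite catalogues that attain $F(\rho_1)$ for every $\rho_1\in[3/5,7/10]$, with the jump at any prescribed length. For instance, a second slot can turn $T^{2/3}$ into $T^{13/18}$, and no fixed number of slots can do more damage. This interval contains the maximizer of $F(\rho)-\rho$. The largest possible increase of the exponent, over all kernels, is therefore exactly $1-2\sqrt2/3\approx0.057$.

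## 2. RELATED WORK

Our results draw on four lines of work.

**Ranking and parallel exploration:** CGPRank extends the batch algorithm of [5], and recent work removes multiplicative batch-size factors from such bounds [14]. In batch optimization, every query is compared with the single best item, so runners-up play no role. For $n$ items with $d$ features, [9] ranks with regret $\tilde O(b\sqrt{dT\log n})$. Without position effects, [13] proves the bound $\tilde O(d\sqrt{bT}+db)$ and a matching lower bound. Its $d\sqrt{bT}$ term comes from a hypercube, which is already hard with one slot. We know of no earlier example in which the minimax exponent depends on a fixed list length. Exploring from the last position is an idea used in [7].

**Kernel bandits:** Ma and Scarlett [11] prove a one-slot lower bound $\tilde\Omega(\sqrt{T\gamma_T})$ for non-constant continuous kernels on compact domains with Gaussian noise. Here $\gamma_T$ is the information gain. Setting aside the difference in models, this and the $\tilde O(\gamma_T\sqrt T)$ bound of [15] give $\rho_b\le2\rho_1-1/2$. At $\rho_1=2/3$ that is $5/6$, against the sharp value $13/18$. Our Lemma 2 is a version of their lower bound. Elimination with regularized designs follows [2, 10].

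**Adaptive sampling:** Maiti, Xu and Jamieson [12] separate adaptive from non-adaptive best-arm identification by estimating the value of a ball without learning its best direction. We borrow this idea and their use of orthogonal balls. Lemma 7 is a form of their norm estimator. We also need to estimate norms with *small regret*, which is Lemma 8.

**Lower bounds and entropy:** Hypercube lower bounds are standard [4, 8], and informative but costly actions are familiar from partial monitoring [8]. Lemma 4 ends with an argument of the kind used for the entropy of convex hulls [3].

## 3. PROBLEM STATEMENT

The catalogue $\mathcal S$ is countably infinite, except in Section 5.2, where it is finite. Item $s$ has a known feature $x_s$ in a Hilbert space, with $\|x_s\|\le1$, and the kernel is $\kappa(s,s')=\langle x_s,x_{s'}\rangle$. Different items may have equal features. For an unknown $\theta$ with $\|\theta\|\le1$, the *score* and *relevance* of $s$ are

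$$f(s)=\langle\theta,x_s\rangle,\qquad r(s)=\tfrac12+\tfrac14f(s)\in[\tfrac14,\tfrac34].$$

In each round, the learner shows a list $L=(s_1,\dots,s_b)$ of distinct items. It observes independent clicks with means $p(i)r(s_i)$. The position effects $1=p(1)\ge\dots\ge p(b)>0$ are known. This is the model of [15] with one context and kernel $1+\kappa$.

Let $v_i=\sup_{|A|=i}\min_{s\in A}f(s)$ be the $i$-th largest score. The *loss* of $L$ is

$$\ell(L)=\sum_{i\le b}p(i)\,(v_i-f(s_i)),$$

which is four times the expected number of clicks lost against the best lists. If $f_{(1)}\ge\dots\ge f_{(b)}$ are the sorted scores in $L$, then $f_{(i)}\le v_i$. By rearrangement,

$$\ell(L)\ge p(b)\,\mathrm{def}(L)\ge0,\qquad\text{where }\ \mathrm{def}(L)=\sum_{i\le b}(v_i-f_{(i)}). \tag{2}$$

Regret is the sum of the losses. Let $R_b(T)$ be the minimax expected regret over $T$ rounds, where policies may be randomized and may know $T$. Define

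$$\rho_b=\inf\{\rho\ge1/2:\ R_b(T)=O(T^\rho)\}.$$

Unless called absolute, constants may depend on the catalogue, $b$, $p$ and the exponents, and $\tilde O$ hides powers of $\log T$. "With high probability" means with probability at least $1-T^{-5}$. Each policy below relies on $O(T^3)$ such events, so failures add $O(1)$ regret. Policies are stopped at round $T$. Since losses are nonnegative, we may bound the regret of their phases as if each were completed.

## 4. APPROACH AND ANALYSIS

Comparing list lengths for an arbitrary kernel raises three challenges:

1. A policy for one length must be run on lists of another length, with other position effects (Sections 4.1 and 4.2).
2. All we know about the kernel is that some one-slot policy does well. We must turn this into geometry (Section 4.3).
3. The candidates for a lower slot can form any subset of the catalogue, and only they can be explored cheaply (Section 4.4).

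Section 4.5 combines these steps.

### 4.1 Probing from the last position

Call a list *$\epsilon$-good* if $|f(s_i)-v_i|\le\epsilon$ for all $i$. Every list is 2-good.

Given a *base list* $L$, we *probe* an item $s$ by showing $L$ if $s\in L$, and otherwise showing $L$ with its last item replaced by $s$. If $s$ is at position $i$, then $4\cdot\text{click}/p(i)-2$ is a bounded unbiased measurement of $f(s)$. If $L$ is $\epsilon$-good, the probe loses at most

$$b\epsilon+(v_b-f(s))_+. \tag{3}$$

Suppose the $b$ largest scores in a set $Y$ are within $\eta$ of $v_1,\dots,v_b$. Suppose also that $\hat f$ takes finitely many values and is within $\epsilon$ of $f$ on $Y$. Order statistics are 1-Lipschitz in the supremum norm. Hence the top $b$ items of $Y$ under $\hat f$ satisfy

$$|\hat f(s_i)-v_i|\le\eta+\epsilon,\quad\text{and form an }(\eta+2\epsilon)\text{-good list}. \tag{4}$$

### 4.2 Simulating one list with another

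We use a Bernoulli factory [6]. Given $c>1$ and a coin of unknown bias $u$ with $cu\le3/4$, it produces an exact coin of bias $cu$ from $O(c)$ flips in expectation. For $c\le1$, thinning does the same. Thus $O(1)$ probes of $s$, in expectation, simulate a click on $s$ under any other position effect. We always use at least one probe.

**LEMMA 1.** *For $b'\in\{b,b+1\}$ and any position effects $p,p'$, we have $\rho_b(p)\le\rho_{b'}(p')$.*

*Proof.* We may assume $\rho_{b'}(p')<\rho<1$. By (2), there is a $C_0\ge1$ with the following property. For each $n=2^j$, some policy for $(b',p')$ has $\mathbb E\sum_{t\le n}\mathrm{def}(L_t)\le n\epsilon_j$, where $\epsilon_j=C_0n^{\rho-1}$.

We run phases $j=0,1,\dots$. At the start of phase $j$, the base list will be $20\epsilon_j$-good, and $v_b-v_{b'}\le20\epsilon_j$. This holds for $j=0$. Write $\epsilon=\epsilon_j$. The phase has two steps:

- Simulate $\lceil5\log_2T\rceil$ independent $n$-round runs of the policy. From each run, keep the list of a uniformly random round.
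- Probe every item in the kept lists $O(\epsilon^{-2}\log T)$ times, to obtain $\epsilon$-accurate estimates with high probability.

By (3), probing a member of a simulated list $L_t$ loses $O(\epsilon)+\mathrm{def}(L_t)$. The expected regret of the phase is therefore $\tilde O(n\epsilon+1/\epsilon)=\tilde O(n^\rho)$.

By Markov's inequality, with high probability some kept list has $\mathrm{def}\le2\epsilon$. By (4), the top $b'$ estimated items then satisfy $|\hat f(s_i)-v_i|\le3\epsilon$ and form a $4\epsilon$-good list. Take $(s_1,\dots,s_b)$ as the new base list.

If $b'=b$, or if $\hat f(s_b)-\hat f(s_{b+1})\le4\epsilon$, then $v_b-v_{b'}\le10\epsilon$. Since $\epsilon_j\le2\epsilon_{j+1}$, we can start the next phase.

Otherwise, for all $i\le b$,

$$f(s_i)\ge\hat f(s_b)-\epsilon>\hat f(s_{b+1})+3\epsilon\ge v_{b+1}.$$

So $s_1,\dots,s_b$ are exactly the best $b$ items. From then on we show them, sorted by their running means. By the Azuma–Hoeffding inequality and (4), this costs $\tilde O(\sqrt T)$.

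Phase $j$ lasts at least $2^j$ rounds, so only phases with $2^j\le2T$ begin. The total regret is $\tilde O(T^\rho)$. ∎

### 4.3 Extracting geometry from a one-slot policy

In Sections 4.3 and 4.4, assume $\rho_1<\rho<1$ and put

$$q=\frac1{1-\rho}>2,\qquad\alpha=\frac1{q-2}.$$

Run a good one-slot policy for $n$ rounds and output the item $\hat s$ of a uniformly random round. For a constant $C_0$, all $n$ and all $\theta$, this gives

$$\mathbb E[v_1-f(\hat s)]\le C_0n^{-1/q}. \tag{5}$$

**LEMMA 2.** *There are a constant $C_1\ge1$ and subspaces $V_0\subseteq V_1\subseteq\cdots$ with $\dim V_j\le2^j$ such that every feature is within $a_j=C_12^{-\alpha j}$ of $V_j$.*

*Proof.* Let $V_0$ be the span of one feature. Given $V_j$, put $a=\min(a_j,1)$ and $n=\lfloor2^j/a^2\rfloor$. Run the policy in (5) under $\theta=0$, and let $z_t$ be the projection of the $t$-th feature shown onto $V_j^\perp$. The operator $A=\mathbb E_0\sum_t z_tz_t^\top$ has trace at most $2^j$. Form $V_{j+1}$ by adding its top $2^j$ eigenvectors to $V_j$. Every unit $\theta\perp V_{j+1}$ then satisfies $\theta^\top A\theta\le1$.

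For $|f|\le1$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\frac f4))\le f^2/6$. By the chain rule and Pinsker's inequality, the laws of $\hat s$ under $\theta$ and under $-\theta$ are within total variation $0.29$ of its law under $0$.

Let $w$ be the length of the smallest interval containing all $\langle\theta,x_s\rangle$. This interval contains zero. Under parameter $0$, the value $\langle\theta,x_{\hat s}\rangle$ lies in one of its closed halves with probability at least $1/2$. So under $\theta$ or under $-\theta$, the output loses at least $w/2$ with probability at least $1/5$. By (5),

$$w\le10C_0(2a_j^2/2^j)^{1/q}=10C_0(2C_1^2)^{1/q}\,2^{-\alpha j},$$

where we used $2\alpha+1=\alpha q$. Since $2/q<1$, this is at most $a_{j+1}$ if $C_1$ is large enough. Taking the supremum over $\theta$ bounds the distance to $V_{j+1}$. ∎

Let $H_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$, with $V_{-1}=\{0\}$, and let $\Pi_j$ be the projection onto $H_j$. For the next two lemmas, fix $j$ and write $D=2^j$ and $a=C_12^{-\alpha(j-1)}$. Then $\dim H_j\le D$ and $\|\Pi_jx_s\|\le a$.

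**LEMMA 3.** *If $\theta$ has a finitely supported prior on the unit ball of $H_j$, the output of any $n$-round one-slot policy satisfies $I(\theta;\hat s)\le a\sqrt n$.*

*Proof.* Condition on the policy's internal randomness. Let $m_t$ be the posterior mean of $\theta$ after round $t$. Let $\bar r_t$ and $w_t$ be the posterior mean and variance of $r(s_t)$ just before click $y_t$. Bounding KL divergence by $\chi^2$ divergence, this click carries information at most $w_t/(\bar r_t(1-\bar r_t))\le16w_t/3$.

By Bayes' rule, the click changes the posterior mean of $r(s_t)$ by

$$\frac{w_t(y_t-\bar r_t)}{\bar r_t(1-\bar r_t)}=\tfrac14\langle m_t-m_{t-1},\Pi_jx_{s_t}\rangle .$$

The left side has conditional second moment at least $4w_t^2$. Martingale increments are orthogonal, so $\sum_t\mathbb E\|m_t-m_{t-1}\|^2\le1$. Hence $\sum_t\mathbb Ew_t^2\le a^2/64$. Cauchy–Schwarz gives $\sum_t\mathbb Ew_t\le a\sqrt n/8$, and the claim follows. ∎

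A good policy therefore needs only a small set of possible outputs. This bounds the entropy of the whole catalogue.

**LEMMA 4.** *For $0<\epsilon\le a$, the set $\{\Pi_jx_s\}$ can be partitioned into at most $e^{\Lambda_j}$ cells of diameter at most $\epsilon$, where*

$$\Lambda_j\le C\log^2(2a/\epsilon)\,\min\left\{D,\ \sqrt D\,(a/\epsilon)^{\max(2,\,q/2)}\right\}.$$

*Proof.* The first bound follows by comparing volumes. We prove the second in two steps.

*Step 1: approximation by a polytope.* Fix $0<\eta\le a$. Say that $s$ *serves* $\theta$ if $\langle\theta,x_s\rangle\ge v_1(\theta)-\eta$. For $n=\lceil(2C_0/\eta)^q\rceil$, (5) shows that $\hat s$ serves $\theta$ with probability at least $1/2$. Since $a^{1-q/2}=O(\sqrt D)$, Lemma 3 bounds the information by

$$I_0=C\sqrt D\,(a/\eta)^{q/2}.$$

Let $\Theta$ be an $(\eta/a)$-net of the unit sphere of $H_j$, of size at most $(3a/\eta)^D$. Draw $\theta$ uniformly from any nonempty subset of $\Theta$. Let $u$ be the probability that $\hat s$ serves an independent copy of $\theta$. Data processing gives $I_0\ge\frac12\log(1/u)-\log2$. Thus some item serves a fraction $e^{-2I_0}/4$ of the subset.

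Choosing such items greedily, we serve all of $\Theta$ with $1+4e^{2I_0}\log|\Theta|$ items or fewer. Let $Z_\eta$ be the set of their projected features. Then

$$\log|Z_\eta|\le C\sqrt D\,(a/\eta)^{q/2}.$$

The functions $v_1(\theta)$ and $\max_{z\in Z_\eta}\langle\theta,z\rangle$ are $a$-Lipschitz on $H_j$. They therefore differ by at most $3\eta$ on its unit sphere. By separation, every $\Pi_jx_s$ is within $3\eta$ of $\mathrm{conv}\,Z_\eta$.

*Step 2: telescoping.* Put $\eta_i=2^{-i}a$, and let $N$ be least with $3\eta_N\le\epsilon/4$. For $i\ge1$, each point of $Z_{\eta_i}$ is a point of $\mathrm{conv}\,Z_{\eta_{i-1}}$ plus a vector of length at most $6\eta_i$. Collect one such vector per point in a set $\Delta_i$. Every $\Pi_jx_s$ is then within $\epsilon/4$ of

$$K=\mathrm{conv}\,Z_{\eta_0}+\sum_{i=1}^N\mathrm{conv}\,\Delta_i .$$

For a standard Gaussian vector $g$ in $H_j$,

$$\mathbb E\sup_{z\in K}\langle g,z\rangle\le\sum_{i=0}^N6\eta_i\sqrt{2\log|Z_{\eta_i}|}\le CaD^{1/4}\sum_{i=0}^N2^{i(q/4-1)}.$$

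Sudakov's inequality [16] states that the log covering number of $K$ at radius $\delta$ is at most $C(\mathbb E\sup_K\langle g,z\rangle/\delta)^2$. Apply it with $\delta=\epsilon/4$, and assign each projected feature to its nearest centre. ∎

### 4.4 Estimating scores within a subset

Define

$$h=2+\max\left\{\frac2{\alpha+1/4},\ \frac3{2\alpha}\right\}.$$

Substituting $\alpha=(1-\rho)/(2\rho-1)$ gives $1-1/h=F(\rho)$.

**LEMMA 5.** *Let $Y\subseteq\mathcal S$ be nonempty and $1/T\le\epsilon\le1$. With $\tilde O(\epsilon^{-h})$ probes, all of items in $Y$, one can construct a function $\hat f$ with finitely many values that is, with high probability, within $\epsilon$ of $f$ on $Y$.*

*Proof.* It suffices to achieve error $\tilde O(\epsilon)$ and then rescale $\epsilon$ by a power of $\log T$. Let $J$ be least with $a_J\le\epsilon$, so that $2^J=O(\epsilon^{-1/\alpha})$. Take the partitions of Lemma 4 for $j\le J$.

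*Step 1: size of the partitions.* We claim that

$$2^j(1+\Lambda_j)=\tilde O(\epsilon^{2-h})\qquad(j\le J). \tag{6}$$

Write $D=2^j$. If $\alpha\ge3/4$, then $q<4$, and $D\Lambda_j=\tilde O(\min\{D^2,D^{3/2-2\alpha}\epsilon^{-2}\})$. The first term increases with $D$ and the second does not. They meet at the value $\epsilon^{-2/(\alpha+1/4)}$.

If $\alpha<3/4$, then $\alpha\max(2,q/2)=\max(2\alpha,\alpha+\frac12)\le3/2$. The second bound of Lemma 4, multiplied by $D$, is then increasing in $D$. At $D=2^J$ it is $\tilde O(\epsilon^{-3/(2\alpha)})$. Finally $2^J=O(\epsilon^{2-h})$, which proves (6).

*Step 2: chaining inside $Y$.* For $0\le j\le J+1$, group together the items of $Y$ that share a cell at every level $j,\dots,J$. Choose one member of each group, and let $\pi_j(s)$ be the member chosen for the group of $s$. The map $\pi_{J+1}$ is constant. Put

$$z_j(s)=x_{\pi_j(s)}-x_{\pi_{j+1}(s)}.$$

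The set $Z_j$ of these vectors has $\log|Z_j|\le\sum_{i=j}^J\Lambda_i$. Each of them has norm at most 2 and is within $\epsilon\sqrt{J+4}$ of $V_j$. Also $\|x_s-x_{\pi_0(s)}\|\le\epsilon\sqrt{J+5}$, and

$$f(\pi_0(s))=f(\pi_{J+1}(s))+\sum_{j=0}^J\langle\theta,z_j(s)\rangle .$$

The first term on the right is one number, which $\tilde O(\epsilon^{-2})$ probes estimate to within $\epsilon$. It remains to estimate $\langle\theta,z\rangle$ on each $Z_j$. One measurement of it takes two probes in $Y$.

*Step 3: design.* Work in the span of $V_j$ and $Z_j$. Put $n=\lceil2^j/\epsilon^2\rceil$ and $G_0=I$. For $t\le n$, choose $u_t\in Z_j$ to maximize $u^\top G_{t-1}^{-1}u$, and set $G_t=G_{t-1}+u_tu_t^\top$. Let $\sigma^2=\max_{z\in Z_j}z^\top G_n^{-1}z\le4$. Then

$$n\log(1+\sigma^2)\le\log\det G_n\le2^j\log(1+4n)+n\epsilon^2(J+4).$$

The first inequality follows from the greedy choice. The second is Fischer's determinant inequality for $V_j$ and its complement. Hence $\sigma=\tilde O(\epsilon)$.

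Measure each $u_t$ a total of $M=\lceil C\log(|Z_j|T)\rceil$ times, with average $\bar y_t$, and put $\hat\theta=G_n^{-1}\sum_tu_t\bar y_t$. The bias of $\langle\hat\theta,z\rangle$ has size $|z^\top G_n^{-1}\theta|\le\sigma$. Its noise is sub-Gaussian with variance proxy $O(\sigma^2/M)$. With high probability, all errors on $Z_j$ are at most $2\sigma$.

The total number of probes is $\tilde O\big(\epsilon^{-2}\sum_j2^j(1+\sum_{i\ge j}\Lambda_i)\big)$. By (6), this is $\tilde O(\epsilon^{-h})$. ∎

### 4.5 Regret analysis for arbitrary kernels

**THEOREM 1.** *For every catalogue in the model of Section 3 and every $b$, the exponent $\rho_b$ is independent of the position effects, and*

$$\rho_1\le\rho_b\le\rho_{b+1}\le F(\rho_1).$$

*Proof.* Lemma 1 gives independence and monotonicity. Since $F(1)=1$, we may assume $\rho_1<\rho<1$.

Start with $Y=\mathcal S$ and any base list. In phases with $\epsilon=1,\frac12,\frac14,\dots$, apply Lemma 5 to $Y$. Make the top $b$ items under $\hat f$ the new base list. Then discard every $s$ with $\hat f(s)<\hat f(s_b)-3\epsilon$.

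Suppose the $b$ largest scores in $Y$ are $v_1,\dots,v_b$. By (4), the new list is $2\epsilon$-good. Discarded items have scores below $v_b-\epsilon$, so the supposition is preserved. Retained items have scores at least $v_b-5\epsilon$.

By (3), each probe in the phase with accuracy $\epsilon$ loses $O(\epsilon)$, and the phase costs $\tilde O(\epsilon^{1-h})$. After the first phase with $\epsilon\le T^{-1/h}$, show the base list in all remaining rounds. The regret is $\tilde O(T^{1-1/h})=\tilde O(T^{F(\rho)})$. Now let $\rho\downarrow\rho_1$. ∎

## 5. CATALOGUES ON WHICH LONGER LISTS ARE SLOWER

An item whose feature is a convex combination of other features is never needed in a one-slot policy. It can still be the runner-up. Our catalogues use three kinds of items:

- *Leaders* have feature $e_0$, a unit vector.
- *Specialists* have features orthogonal to $e_0$.
- *Blends* lie halfway between $e_0$ and an average of specialists.

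When the leaders score well, blends take the remaining slots. Specialists would reveal the best blend quickly, but showing them is then expensive.

### 5.1 Hiding a hypercube behind the leaders

For $b\ge k\ge2$, write $P=\sum_{i=1}^bp(i)$ and $P'=\sum_{i=k}^bp(i)$.

**LEMMA 6.** *Let $E=\mathbb R^d$ be orthogonal to $e_0$, and let $0<a,\epsilon\le1$. Suppose the catalogue consists of:*

1. *exactly $k-1$ leaders;*
2. *items with $\langle x_s,e_0\rangle=\frac12$ whose projection on $E$ is $\frac{\epsilon}{2\sqrt d}\sigma(s)$, where $\sigma(s)\in\{\pm1\}^d\cup\{0\}$ and every sign vector occurs at least $b$ times;*
3. *items orthogonal to $e_0$ whose projection on $E$ has norm at most $a$.*

*If $0<\lambda\le1/8$ and $TP\lambda^2\epsilon^2\le d^2$, then*

$$R_b(T)\ge\min\left\{\frac{TP'\lambda\epsilon}{16},\ \frac{d^2}{64\lambda^2a^2}\right\}.$$

*Proof.* For $\omega\in\{\pm1\}^d$, let $\theta_\omega=\frac12e_0+\lambda\omega/\sqrt d$. The three types have scores $\frac12$, $\frac14+\frac{\lambda\epsilon}{2d}\langle\omega,\sigma(s)\rangle$, and at most $\frac18$. Thus $v_i=\frac12$ for $i<k$, and $v_i=v:=\frac14+\frac{\lambda\epsilon}2$ for $k\le i\le b$.

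Call $p(i)$ the *exposure* of the item in position $i$. Leaders receive exposure at most $P-P'$ per round. So the loss is at least $\sum p(i)(v-f(s_i))$, summed over the non-leaders, whose total exposure is at least $P'$.

Set $\sigma(s)=0$ for type 3. Every non-leader satisfies

$$v-f(s)\ge\frac{\lambda\epsilon}{2d}\sum_{j=1}^d(1-\omega_j\sigma_j(s)).$$

Let $\bar\sigma\in[-1,1]^d$ be the average over rounds of the exposure-weighted mean of $\sigma(s)$ over the non-leaders shown. The regret is at least

$$\frac{TP'\lambda\epsilon}{2d}\sum_j(1-\omega_j\bar\sigma_j). \tag{7}$$

Suppose a policy has worst-case expected regret $R\le d^2/(64\lambda^2a^2)$. Type 3 items have $v-f(s)\ge1/8$, so their expected total exposure is at most $8R$.

Clicks at position $i$ under scores $f$ and $f'$ have KL divergence at most $p(i)(f-f')^2$, by the $\chi^2$ bound. Let $\omega^j$ be $\omega$ with coordinate $j$ flipped. The squared changes in an item's score, summed over $j$, are at most $\lambda^2\epsilon^2/d$ for type 2 and $4\lambda^2a^2/d$ for type 3. The chain rule gives

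$$\frac1d\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le\frac{TP\lambda^2\epsilon^2+32\lambda^2a^2R}{d^2}\le\frac32 .$$

By the inequalities of Pinsker and Jensen, the average total variation is at most $\sqrt{3/4}<7/8$. Pairing $\omega$ with $\omega^j$ shows that the average of $\mathbb E_\omega[1-\omega_j\bar\sigma_j]$ over $\omega$ and $j$ exceeds $1/8$. Now (7) gives $R\ge TP'\lambda\epsilon/16$. ∎

### 5.2 A finite catalogue with a linear kernel

**THEOREM 2.** *For $d\ge1$ and $b\ge2$, there is a finite catalogue in $\mathbb R^{d+1}$ on which $R_1(T)\le C\sqrt{dT}$ for an absolute $C$, while, for all position effects and $TP\ge d^4$,*

$$R_b(T)\ge\frac{P-1}{128P}\,d\sqrt{TP}.$$

*Proof.* Take one leader, specialists $\pm e_1,\dots,\pm e_d$, and $b$ blends with feature $\frac12e_0+\sigma/(2d)$ for each $\sigma\in\{\pm1\}^d$. The blends lie in the convex hull of the other $2d+1$ items. MOSS [1] has regret $O(\sqrt{KT})$ on $K$ arms with rewards in $[0,1]$. Running it on those items gives the first claim.

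For the second, apply Lemma 6 with $k=2$, $a=1$, $\epsilon=d^{-1/2}$ and $\lambda=d^{3/2}/(8\sqrt{TP})$. The second term of the minimum is $TP/d\ge d\sqrt{TP}$. ∎

### 5.3 A catalogue that attains the upper bound

Fix $k\ge2$ and $\rho\in[3/5,7/10]$. Define $q$ and $\alpha$ from $\rho$ as before, so that $5/2\le q\le10/3$ and $3/4\le\alpha\le2$.

For each *level* $m=2,4,8,\dots$, take a space $E_m$ of dimension $d=m^2$, split into $m$ coordinate *blocks* of dimension $m$. These spaces are orthogonal to each other and to $e_0$. Put

$$a_m=d^{-\alpha},\qquad\epsilon_m=a_m/\sqrt m=d^{-\alpha-1/4}.$$

The catalogue contains:

- $k-1$ leaders;
- infinitely many specialists with feature $a_mu$, for each unit vector $u$ with algebraic coordinates in a block of $E_m$;
- infinitely many blends with feature $\frac12e_0+\frac{\epsilon_m}{2\sqrt d}\sigma$, for each sign vector $\sigma$ in $E_m$.

Algebraic coordinates keep the catalogue countable. Every direction used below arises from rational numbers by arithmetic and square roots, so it is available.

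The vector $\epsilon_m\sigma/\sqrt d$ is the average of $m$ specialists, one from each block. For a block $B$ of level $m$, let $w_B$ be $a_m$ times the projection of $\theta$ on $B$, and call $\mu_B=\|w_B\|$ its *value*. Then

$$v_1=\max\{\langle\theta,e_0\rangle,\ \sup_B\mu_B\},\qquad\sum_{B\subset E_m}\mu_B^2\le a_m^2. \tag{8}$$

With one slot, it suffices to compare the values of the blocks and learn a direction in just one of them.

### 5.4 Exploring a block with small regret

**LEMMA 7.** *Let $w\in\mathbb R^m$ be unknown, and let $\delta,U$ be known, with $\max(\|w\|,\delta)\le U\le5$ and $\delta>0$. Suppose independent bounded unbiased measurements of $\langle w,z\rangle$ are available for normalized sign vectors $z$. For any fixed $c>0$, $\tilde O(m/\delta^2)$ measurements estimate $\|w\|^2$ to within $cU\delta$ with high probability.*

*Proof.* Draw $z$ uniformly from $\{\pm1/\sqrt m\}^m$. Let $\bar y,\bar y'$ be two averages of $n=\lceil m/U^2\rceil$ measurements each. Then $X=m\bar y\bar y'$ has mean $\|w\|^2$. Since $\mathbb E\langle w,z\rangle^4\le3U^4/m^2$,

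$$\mathbb EX^2\le m^2\,\mathbb E(\langle w,z\rangle^2+C/n)^2=O(U^4).$$

Take the median of $O(\log T)$ means, each of $O(U^2/\delta^2)$ independent copies of $X$. ∎

**LEMMA 8.** *Consider one slot and a block of level $m$ with value $\mu\ge v_1-10\delta$, where $0<\delta\le1$. Suppose we know $U$ with $\max(\mu,\delta)\le U\le\mu+4\delta$. With high probability, we can:*

*(a) find a specialist with loss $O(\delta)$, at regret $\tilde O(m^2/\delta)$;*

*(b) estimate $\mu$ to within $\delta$, at regret $\tilde O\big(\frac m\delta\min\{1+\mu/\delta,\sqrt m\}\big)$.*

*Proof.* Write $w=w_B$. Every specialist in the block loses at most $v_1+\mu=O(U)$.

*Learning a direction.* Suppose $\mu\ge U/2$ and $0<\Delta\le U$. Show each coordinate direction $\tilde O(m/(U\Delta))$ times. At regret $\tilde O(m^2/\Delta)$, this gives $\hat w$ with $\|\hat w-w\|^2\le U\Delta/8$. Let $u=\hat w/\|\hat w\|$, and let $w_\perp$ be the part of $w$ orthogonal to $u$. Using $\|u-w/\mu\|\le2\|\hat w-w\|/\mu$, we obtain

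$$\mu-\langle w,u\rangle=\tfrac\mu2\|u-w/\mu\|^2\le\Delta/2,\qquad\|w_\perp\|^2\le U\Delta/8. \tag{9}$$

*Part (a).* If $U\le8\delta$, any specialist in the block will do. Otherwise $\mu\ge U/2$, and we use (9) with $\Delta=\delta$.

*Part (b).* It suffices to estimate $\mu^2$ to within $U\delta/5$ and take the square root of the positive part. If $\mu\ge\delta$, then $U\le5\mu$, and the error is at most $U\delta/(5\mu)\le\delta$. If $\mu<\delta$, then $U\le5\delta$, and the error is at most $\sqrt{U\delta/5}\le\delta$.

If $U\le8\delta\sqrt m$, apply Lemma 7 directly. The regret is $\tilde O(mU/\delta^2)$, which is within the claimed bound.

Otherwise $\mu\ge U/2\ge\delta\sqrt m$. Learn $u$ with $\Delta=\delta\sqrt m$, and put $\tau=\Delta/U$. For unit $z\perp u$, consider the two specialists with directions

$$\sqrt{1-\tau}\,u\pm\sqrt\tau\,z .$$

By (9), both have score at least $(1-\tau)(\mu-\Delta/2)-\Delta/\sqrt8\ge\mu-2\Delta$. Half the difference of their scores is $\langle\sqrt\tau w_\perp,z\rangle$, and $\|\sqrt\tau w_\perp\|\le\Delta$.

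Apply Lemma 7 in the complement of $u$, with $\Delta$ in place of $U$. It estimates $\tau\|w_\perp\|^2$ to within $c\Delta\delta$, and hence $\|w_\perp\|^2$ to within $cU\delta$. Showing direction $u$ another $\tilde O(\delta^{-2})$ times estimates $\langle w,u\rangle^2$ to within $cU\delta$. For $c=1/10$, the sum is a sufficiently accurate estimate of $\mu^2$.

The regret is $\tilde O(m^2/\Delta+m\Delta/\delta^2)=\tilde O(m^{3/2}/\delta)$. ∎

### 5.5 Regret analysis of the construction

**THEOREM 3.** *Let $3/5\le\rho\le7/10$ and $k\ge2$. On the catalogue of Section 5.3, $R_b(T)=\tilde O(T^\rho)$ for $b<k$. For all $b\ge k$, all position effects and all $T$,*

$$R_b(T)\ge c\,\frac{P'}P\,(TP)^{F(\rho)},$$

*with an absolute $c>0$. Moreover, $\rho_b=\rho$ for $b<k$, and $\rho_b=F(\rho)$ for $b\ge k$.*

*Proof. Short lists.* Consider one slot first. The candidates are the blocks and one leader, whose value is its score. All are initially active, with estimate 0. This estimate is accurate to within $\delta=1$.

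In the phase with accuracy $\delta=\frac12,\frac14,\dots$, update the active candidates as follows:

- Estimate the leader by showing it $\tilde O(\delta^{-2})$ times.
- Give estimate 0 to blocks with $a_m\le\delta$.
- Apply Lemma 8(b) to each other block, with $U$ equal to its previous estimate plus $2\delta$.

Then discard the candidates whose estimates are more than $3\delta$ below the largest one.

By induction and (8), the supremum of the active values remains $v_1$, and the survivors have values at least $v_1-5\delta$. So the hypotheses of Lemma 8 hold in the next phase.

The leader costs $\tilde O(1/\delta)$ per phase. By (8) and Cauchy–Schwarz, $\sum_{B\subset E_m}\mu_B\le a_m\sqrt m$. Up to logarithms, a level with $a_m>\delta$ therefore costs

$$\frac m\delta\left(m+\min\left\{\frac{a_m\sqrt m}\delta,\ m^{3/2}\right\}\right)\le\frac{2m^2}\delta\sqrt{\frac{a_m}\delta}=2a_m^{5/2-q}\,\delta^{-3/2}\le2\delta^{1-q}.$$

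Here we bounded the minimum by the geometric mean, and used $m^2=a_m^{2-q}$ and $q\ge5/2$. There are $O(\log T)$ such levels.

Stop after the first phase with $\delta\le T^{-1/q}$, and choose an active candidate with the largest estimate. Its value is at least $v_1-2\delta$. If it is the leader, it loses $O(\delta)$. If it is a block with $a_m\le\delta$, so does any of its specialists. Otherwise Lemma 8(a), with $U$ equal to the estimate plus $\delta$, finds a specialist with loss $O(\delta)$ at regret $\tilde O(m^2/\delta)=\tilde O(\delta^{1-q})$.

Show that item in all remaining rounds. The total regret is $\tilde O(\delta^{1-q}+T\delta)=\tilde O(T^\rho)$.

This policy shows only leaders and specialists, each of which has at least $k-1$ copies. For $b<k$, fill the list with copies and use the top click. The regret grows by a factor of at most $b$.

*Long lists.* Put $h=2+2/(\alpha+1/4)$. Since $\alpha\ge3/4$, we have $1-1/h=F(\rho)$. Choose the least level $m$ with

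$$d^2/\epsilon_m^2=\epsilon_m^{-h}\ge TP .$$

Then $\epsilon_m\ge c(TP)^{-1/h}$ for an absolute $c$. Apply Lemma 6 with $E=E_m$, $a=a_m$, $\epsilon=\epsilon_m$ and $\lambda=1/8$. Since $a_m^2\le\epsilon_m$, the second term of its minimum is at least $d^2/\epsilon_m\ge TP\epsilon_m$. Hence $R_b(T)\ge TP'\epsilon_m/128$, as required.

*Exponents.* For $b\ge k$, these bounds and Theorem 1 give

$$F(\rho)\le\rho_b\le F(\rho_1)\le F(\rho).$$

Since $F$ is strictly increasing, $\rho_1=\rho$. Monotonicity in $b$ then gives $\rho_b=\rho$ for $b<k$. ∎

## 6. RESULTS AND DISCUSSION

**The largest possible slowdown.** Theorems 1 and 3 meet at the worst case.

**COROLLARY 1.** *In the model of Section 3, the maximum of $\rho_b-\rho_1$ over all catalogues is $1-2\sqrt2/3$, for every $b\ge2$.*

*Proof.* Subtract $\rho$ from each expression in (1). With $u=12\rho-2$, the first becomes

$$1-\frac8{3u}-\frac u{12}\le1-\frac{2\sqrt2}3 .$$

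Equality holds at $\rho=(1+2\sqrt2)/6\approx0.638$, which Theorem 3 covers. With $u=2\rho+1$, the second becomes $\frac52-\frac3u-\frac u2\le\frac52-\sqrt6$, which is smaller. ∎

**When does parallel exploration pay?** Our results do not contradict the upper bound of [15]. They show that a bound decreasing in $b$ need not reflect the problem itself, even when every position is fully visible. Take $p\equiv1$.

In Theorem 2, the average regret per slot is $O(\sqrt{d/T})$ with one slot and $\Omega(d/\sqrt{Tb})$ with $b\ge2$ slots, for $T\ge d^4$. The list needs $\Omega(d)$ slots merely to break even. In Theorem 3, with $k=2$ and $\rho=2/3$, the corresponding rates are $\tilde O(T^{-1/3})$ and $\Omega((Tb)^{-5/18})$. Every length from 2 to $T^{1/5-\eta}$ is then polynomially worse per slot than a single recommendation, for any fixed $\eta>0$.

**Which kernels are unaffected?** Suppose the features can be covered at scale $\epsilon$ by polynomially many balls in $1/\epsilon$. Then one can take $\Lambda_j=\tilde O(1)$ in Lemma 5, and its proof gives $h=q$. So $\rho_b=\rho_1$ for all $b$. This includes Matérn and Gaussian kernels on bounded subsets of a fixed Euclidean space. A change of exponent requires superpolynomially many distinguishable items, as in our construction.

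**Limitations.** We prove that $F$ is attained only for $\rho_1\in[3/5,7/10]$. For the other values in $(1/2,1)$, it is an upper bound whose sharpness remains open. The policies behind Theorem 1 establish statistical rates and are not claimed to be computationally efficient.

## 7. CONCLUSION

On a fixed catalogue with a known kernel, known position effects and independent clicks, adding a fixed number of slots never lowers the minimax regret exponent. It can raise the exponent by $1-2\sqrt2/3$, and by no more. The increase occurs when the runners-up are mixtures of items that are informative but too poor to show.

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[2] R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. In *ICML*, 2021.

[3] B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *J. London Math. Soc.*, 60(3), 1999.

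[4] V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

[5] T. Desautels, A. Krause, and J. Burdick. Parallelizing exploration-exploitation tradeoffs with Gaussian process bandit optimization. In *ICML*, 2012.

[6] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25(4), 2016.

[7] P. Lagrée, C. Vernade, and O. Cappé. Multiple-play bandits in the position-based model. In *NIPS*, 2016.

[8] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[9] S. Li, T. Lattimore, and C. Szepesvári. Online learning to rank with features. In *ICML*, 2019.

[10] Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. In *AISTATS*, 2022.

[11] C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

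[12] A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[13] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. In *AAAI*, 2021.

[14] S. Takeno and S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492, 2026.

[15] H. P. Vanchinathan, I. Nikolic, F. De Bona, and A. Krause. Explore-exploit in top-N recommender systems via Gaussian processes. In *RecSys*, 2014.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
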